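\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\srft}{\textsc{srft}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sliding averages: an elementary proof of the\\ Sketched Lanczos guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
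\maketitle

\begin{abstract}
Sketched Lanczos rests on one theorem: orthogonalizing the Fourier sketch of a basis nearly preserves the length of a projection.
The existing proofs import deep concentration inequalities.
We prove the theorem from the definition of the sketch, in about a page.
The main step bounds a product of random matrices by sliding averaging operators in from its two ends.
Beyond basic linear algebra, we use only the inequalities of Markov and Jensen and a Gaussian integral.
For rank $k$ in dimension $p$, we obtain the published sketch size or better for every failure probability $\delta\ge p^{-O(k)}$, and we show that the published statement is false below that range.
\end{abstract}

\section{Introduction}

The Sketched Lanczos algorithm of \citet{miani} saves memory by exchanging two operations.
It shrinks each of $k$ vectors from dimension $p$ to dimension $s$ as soon as the vector is produced, and orthogonalizes only afterwards.
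The main theoretical result of that paper, the lemma ``Orthogonalizing the sketch'', says that the exchange is harmless.
With probability $1-\delta$, it changes the length of the projection of a unit vector by at most $\eps$, provided that
\begin{equation}\label{eq:printed}
s\ge C\,k\,\eps^{-2}\log p\,\log(k/\delta).
\end{equation}

Nearly all the difficulty lies in a result that their proof imports, namely that the Fourier sketch is a subspace embedding.
The standard proof of that result \citep{tropp11} imports two more: concentration for convex functions of random signs, and the matrix Chernoff bound.
The latter is derived in turn from Lieb's concavity theorem or the Golden--Thompson inequality.
Shortening only the final deduction would leave this chain in place.

\textbf{In this note} we replace the whole chain by a direct argument that cites no theorem on sketching or concentration.
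Trace inequalities enter the chain because random matrices do not commute with each other.
However, each of them does commute with \emph{averaging over any of the others}, and that is enough.

We contribute (1) a short self-contained proof of the guarantee, which also yields the other two lemmas of \citet{miani}; and (2) a correction of \eqref{eq:printed} for extremely small $\delta$, with an example showing that the correction is necessary.
Appendices~\ref{app:sliding}--\ref{app:main} contain the entire proof of the guarantee.

\section{Background}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $A^*$ for the conjugate transpose. Logarithms are natural, and $p\ge2$.

\subsection{The score}

Let $V\in\bbR^{p\times k}$ have rank $k$, and let the columns of $U$ be an orthonormal basis of its range.
In the application, $V$ holds Lanczos vectors and $J\in\bbR^{p\times t}$ is the transposed Jacobian of a network at a test point.
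The uncertainty at that point is measured by $\norm{J}_F^2-\norm{U^*J}_F^2$.
Sketched Lanczos stores only a random $s\times p$ matrix $S$ and an orthonormal basis $U_S$ of the range of $SV$.
It then uses $\norm{U_S^*SJ}_F$ in place of $\norm{U^*J}_F$.
Nothing below depends on where $V$ and $J$ come from.

\subsection{The sketch}

\begin{definition}[Subsampled randomized Fourier transform]
Let $H$ be the $p\times p$ Fourier matrix, $H_{jl}=e^{-2\pi\mathrm{i}jl/p}$.
Let $D=\diag(\xi)$ for a uniformly random $\xi\in\{\pm1\}^p$.
For $s\le p$, let $P$ restrict a vector to a uniformly random set $T$ of $s$ coordinates, independent of $\xi$.
The \srft{} is $S=s^{-1/2}PHD$.\footnote{This is the usual scaling, for which $\E S^*S=I$. We read the prefactor $1/\sqrt{sp}$ in \citet{miani} as a misprint for it, and their transposes as conjugate transposes.}
\end{definition}

Our proof uses only that $|H_{jl}|=1$ and $H^*H=pI$, so it covers the Hadamard transform as well.

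\paragraph{Order of quantifiers.}
As in the original proof, the basis and the query are arbitrary but fixed before $S$ is drawn.
A sketch with $s\ll p$ cannot serve all queries at once, because $SS^*=(p/s)I$ gives $\norm{U_S^*S}=\sqrt{p/s}$.

\section{Method}

We first bound the exponential moment of a sum of random matrices.
We then apply the bound to the rows of the sketch and read off the guarantee.

\subsection{Sliding the averages}

It helps to begin with scalars.
Let $Z_1,\dots,Z_s$ be independent and centered, with $|Z_i|\le1$ and variance at most $\sigma^2$.
Expand $\exp(\theta\sum_iZ_i)$ into words such as $Z_1Z_2Z_1Z_1Z_2$.
A letter that occurs once makes the expectation vanish, and a letter that occurs more often contributes a factor of at most $\sigma^2$.
One normally sees this by gathering equal letters, which is impossible for matrices.

We leave the letters where they are and move the expectation instead.
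Let $E_i$ be the operator that averages over $Z_i$ alone. It passes through every letter except $Z_i$.
So, for a deterministic unit vector $y$, we can slide copies of it in from both ends:
\[
\E\big[y^*Z_1Z_2Z_1Z_1Z_2\,y\big]
=\E\big[y^*(E_1Z_1)(E_2Z_2)\,Z_1\,(Z_1E_1)(Z_2E_2)\,y\big].
\]
Each operator in parentheses has norm at most $\sigma$ on square-integrable random vectors.
The word therefore contributes at most $\sigma^4$, just as for scalars.
Summing over all words gives the following (proof in Appendix~\ref{app:sliding}).

\begin{lemma}[Sliding the averages]\label{lem:sliding}
Let $Z_1,\dots,Z_s$ be independent random Hermitian $d\times d$ matrices, each taking finitely many values, with $\E Z_i=0$, $\norm{Z_i}\le1$ and $\norm{\E Z_i^2}\le\sigma^2$. Then, for $-1\le\theta\le1$,
\[
\E\tr e^{\theta(Z_1+\dots+Z_s)}\le d\,e^{s\sigma^2\theta^2}.
\]
\end{lemma}

The inequalities of Jensen and Markov turn this into a bound for sampling without replacement (proof in Appendix~\ref{app:sampling}).

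\begin{lemma}[Sampling short vectors]\label{lem:sampling}
Let $a_1,\dots,a_p\in\bbC^d$ satisfy $\frac1p\sum_ja_ja_j^*=I$ and $\norm{a_j}^2\le\mu$ for all $j$.
Let $T$ be a uniformly random set of $s$ indices, and put $G=\frac1s\sum_{j\in T}a_ja_j^*$. Then, for $0<\eta\le1$,
\[
\Pr\big(\norm{G-I}>\eta\big)\le2d\,e^{-s\eta^2/(4\mu)}.
\]
\end{lemma}

\subsection{The guarantee}

We apply Lemma~\ref{lem:sampling} once, to the rows of $HDW$, where $W$ is an orthonormal basis for the span of $V$ \emph{and the query}.
The random signs make these rows short, so the sketch nearly preserves inner products on that span.
The length of a projection is a maximum of inner products, and the main theorem follows (proof in Appendix~\ref{app:main}).

\begin{theorem}[Orthogonalizing the sketch]\label{thm:main}
Let $0<\eps,\delta<1/2$, let $V\in\bbR^{p\times k}$ have rank $k$, and let $v\in\bbR^p$ be a unit vector. Draw an $s\times p$ \srft{} $S$ with
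\begin{equation}\label{eq:size}
s\ge144\,\eps^{-2}\big(k+\log(4p/\delta)\big)\log(8k/\delta).
\end{equation}
With probability at least $1-\delta$, the matrix $SV$ has rank $k$, and any orthonormal bases $U$ and $U_S$ of the ranges of $V$ and $SV$ satisfy
\[
\big|\,\norm{U_S^*Sv}-\norm{U^*v}\,\big|\le\eps.
\]
\end{theorem}

The two companion lemmas of \citet{miani} are by-products (proof in Appendix~\ref{app:extensions}).

\begin{corollary}[Low-rank matrices and matrix queries]\label{cor:ext}
Let $\eps,\delta,V,v,U,U_S$ be as in Theorem~\ref{thm:main}, and fix $A\in\bbR^{p\times k}$ and $J\in\bbR^{p\times t}$.
\begin{enumerate}
\item[(a)] Under \eqref{eq:size}, with probability at least $1-\delta$ we have $\norm{(SA)^*Sv-A^*v}\le\eps\norm{A}$.
\item[(b)] Under \eqref{eq:size} with $\delta/t$ in place of $\delta$, with probability at least $1-\delta$ we have
\[
\big|\,\norm{U_S^*SJ}_F^2-\norm{U^*J}_F^2\,\big|\le3\eps\norm{J}_F^2.
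\]
\end{enumerate}
\end{corollary}

Part (b) bounds the error of the uncertainty score. Its sketch size is polylogarithmic in the output dimension $t$, whereas the original one is at least linear in $t$.

\paragraph{Sketch size.}
If $\delta\ge p^{-ck}$ for a constant $c$, then
\[
k+\log(4p/\delta)\le(c+5)\,k\log p
\qquad\text{and}\qquad
\log(8k/\delta)\le4\log(k/\delta).
\]
Thus \eqref{eq:printed} with $C=576(c+5)$ implies \eqref{eq:size}, and Theorem~\ref{thm:main} gives the published statement.
For $\delta\ge p^{-O(1)}$ it improves the product $k\log p$ to the sum $k+\log p$.

\paragraph{What about smaller $\delta$?}
The published statement puts no lower limit on $\delta$, but it needs one.
The embedding theorem is quoted there with $\log p$ in place of $\log(p/\delta)$, and the difference matters (proof in Appendix~\ref{app:lower}).

\begin{proposition}[A hard query]\label{prop:lower}
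Let $0<\eps<1/2$, and let $s$ and $p$ be powers of two with $4\eps^{-2}\le s\le p/2$.
There is a unit vector $v\in\bbR^p$ such that, for every $V$ whose range contains $v$,
\[
\Pr\big(\norm{U_S^*Sv}<\norm{U^*v}-\eps\big)\ge p^{-1}e^{-44\eps\sqrt s}.
\]
\end{proposition}

Let $p$ be a power of two and $C\ge9$, and suppose that the right side of \eqref{eq:printed} is at most $p/4$.
Round it up to a power of two $s$, and put $L=\log(k/\delta)$.
If the failure probability is at most $\delta$, the proposition forces
\[
L\le2\log p+44\sqrt{2CkL\log p},
\qquad\text{and hence}\qquad L=O(Ck\log p).
\]
So, for every $k$ and $\eps$, the published bound can hold here only if $\delta\ge p^{-O(k)}$, which is the range recovered above.
For instance, with $C,k,\eps$ fixed and $\delta=e^{-(\log p)^2}$, it fails for all large powers of two $p$.
Theorem~\ref{thm:main} holds for every $\delta$.

\section{Related work}

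The order of the bound \eqref{eq:size} is known, and so are the inequalities in Lemmas~\ref{lem:sliding} and~\ref{lem:sampling}.
Our contribution is the proof. Table~\ref{tab:tools} lists what it replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Existing proofs & This proof\\
\midrule
Rows are short & Convex concentration on the cube & A Gaussian integral\\
Sampling rows & Matrix Chernoff (Lieb or Golden--Thompson) & Sliding the averages\\
Comparing projections & Perturbation of singular values & Comparing two maxima\\
\bottomrule
\end{tabular}
\caption{Tools needed to get from the definition of the sketch to the guarantee.}
\label{tab:tools}
\end{table}

\paragraph{Sketched projections.}
\citet{miani} take the embedding theorem from \citet{woodruff}.
They apply it to $k$ planes at accuracy $\eps/\sqrt k$ and again to the range of $V$, and then compare singular value decompositions.
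They credit the underlying idea to \citet[Corollary~2.2]{balabanov}, who also record a sketch size of the order \eqref{eq:size}.
Earlier, \citet{avron} showed that a Hadamard sketch preserves all canonical correlations between two subspaces.
When one subspace is a line, this is essentially Theorem~\ref{thm:main}.
All three papers import the probabilistic part.
Our last step is a routine use of the variational description of an angle.

\paragraph{Fast transforms.}
We keep the plan of flattening and then sampling, which is due to \citet{ailon}.
The simplest earlier execution of it for subspaces that we know is by \citet{tropp11}, who flattens with an inequality of \citet{ledoux} and samples with the matrix Chernoff bound.
The Gaussian integral we use for flattening is a standard device; see \citet{hsu}.
The comparison of sampling with and without replacement is due to \citet{hoeffding} and was applied to matrices by \citet{gross}.
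Proving it by a coupling is also known; see \citet{luh}.
Vectors like the one in Proposition~\ref{prop:lower} are the usual hard instances for fast transforms, used for example by \citet{bamberger} and \citet{fandina}.

\paragraph{Matrix concentration.}
Bounds like Lemma~\ref{lem:sliding} are usually derived from the Golden--Thompson inequality \citep{ahlswede,oliveira} or from Lieb's theorem \citep{tropp12}.
More elementary routes exist.
\citet{mackey} combine exchangeable pairs with a mean value trace inequality.
\citet{tropp15} bounds the expected norm through symmetrization and a matrix Khintchine inequality, which he proves with a GM--AM trace inequality.
Sliding needs none of these.

The closest idea is that of \citet{buchholz}, who bounds each pairing in a matrix moment by its commutative counterpart.
\citet{boedihardjo} compares moments of positive semidefinite sums with scalar ones.
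Treating random matrices as operators on a larger Hilbert space is also established, and recent uses include \citet{bandeira} and \citet{heidary}.
Our $Z_iE_i$ and $E_iZ_i$ play the role of the creation and annihilation operators in that approach.
We have not seen the sliding argument in the form given here, but it belongs to this family.

\section{Conclusion}

The guarantee behind Sketched Lanczos has a short proof from first principles.
Once averaging operators are placed at the first and last occurrence of each letter, the matrix computation becomes the scalar one.

\paragraph{Limitations.}
Our constants are larger than those obtainable from \citet{tropp11}.
For summands with different laws, sliding gives the variance parameter $\sum_i\norm{\E Z_i^2}$, while Lieb's theorem gives the smaller $\norm{\sum_i\E Z_i^2}$.
The two agree for the identically distributed summands needed here.

\appendix

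\section{The Complete Proof}

\subsection{Proof of the ``Sliding the averages'' Lemma}\label{app:sliding}

\begin{proof}[Proof of Lemma~\ref{lem:sliding}]
Consider the $\bbC^d$-valued functions of $(Z_1,\dots,Z_s)$, with inner product $\ip fg=\E[f^*g]$.
Multiplication by $Z_i$ is a self-adjoint operator of norm at most $1$.
Let $E_i$ average over $Z_i$ with the other matrices held fixed.
It is an orthogonal projection, and it commutes with $Z_j$ and $E_j$ for $j\ne i$.
Any function $g=E_if$ is independent of $Z_i$, so $E_iZ_ig=(\E Z_i)g=0$ and $\E\norm{Z_ig}^2=\E[g^*(\E Z_i^2)g]\le\sigma^2\,\E\norm g^2$.
Since $E_iZ_i$ is the adjoint of $Z_iE_i$, we have
\begin{equation}\label{eq:rules}
E_iZ_iE_i=0,\qquad \norm{E_iZ_i}=\norm{Z_iE_i}\le\sigma.
\end{equation}

Fix a unit vector $y\in\bbC^d$, and consider $\ip{y}{Z_{i_1}\cdots Z_{i_n}y}$ for a word in which $Z_i$ occurs $n_i$ times.
As $E_iy=y$, we may insert $E_i$ at both ends of the word and slide each copy inward until it meets a $Z_i$.
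Do this for every letter that occurs.
By \eqref{eq:rules}, a letter with $n_i=1$ produces a zero factor, and a letter with $n_i\ge2$ produces two factors of norm at most $\sigma$.
All other factors have norm at most $1$. Hence
\[
|\ip{y}{Z_{i_1}\cdots Z_{i_n}y}|\le\prod_{i=1}^sc_{n_i},
\qquad\text{where } c_0=1,\quad c_1=0,\quad c_2=c_3=\dots=\sigma^2.
\]
In the exponential series a word of length $n$ has coefficient $\theta^n/n!$, and there are $n!/\prod_in_i!$ words with given multiplicities. Therefore
\[
\E\big[y^*e^{\theta(Z_1+\dots+Z_s)}y\big]
\le\Big(\sum_{m\ge0}c_m\frac{|\theta|^m}{m!}\Big)^{s}
\le(1+\sigma^2\theta^2)^s\le e^{s\sigma^2\theta^2}.
\]
Now sum over the $d$ vectors $y$ of an orthonormal basis.
\end{proof}

\subsection{Proof of the ``Sampling short vectors'' Lemma}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Taking the trace of $\frac1p\sum_ja_ja_j^*=I$ gives $\mu\ge1$.
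Draw indices $j_1,\dots,j_s$ uniformly and independently, and put $Z_i=(a_{j_i}a_{j_i}^*-I)/\mu$ and $B=\sum_iZ_i$.
Then $\E Z_i=0$, $\norm{Z_i}\le1$, and
\[
\E Z_i^2=\mu^{-2}\Big(\frac1p\sum_j\norm{a_j}^2a_ja_j^*-I\Big)\preceq\mu^{-1}I.
\]

Generate $T$ by padding the set $\{j_1,\dots,j_s\}$ to size $s$ with uniformly chosen new indices.
The construction is invariant under permutations of the indices.
So $T$ is uniform and, given $T$, its $s$ elements were drawn equally often in expectation, that is, once each.
Thus $\E[B\mid T]=(s/\mu)(G-I)$.
For $\theta=\eta/2$, Jensen's inequality for the convex function $e^{\theta\norm{\cdot}}$ and Lemma~\ref{lem:sliding} give
\[
\E\,e^{\theta(s/\mu)\norm{G-I}}
\le\E\,e^{\theta\norm B}
\le\E\tr\big(e^{\theta B}+e^{-\theta B}\big)
\le2d\,e^{s\theta^2/\mu}.
\]
By Markov's inequality, $\Pr(\norm{G-I}>\eta)\le2d\,e^{s(\theta^2-\theta\eta)/\mu}=2d\,e^{-s\eta^2/(4\mu)}$.
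\end{proof}

\subsection{Proof of the ``Orthogonalizing the sketch'' Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\eps/3$ and $\mu=4(k+\log(4p/\delta))$.
Let $W\in\bbR^{p\times d}$, with $d\le k+1$, be an orthonormal basis for the span of $v$ and the columns of $V$.
Write $a_j^*$ for the $j$-th row of $HDW$.
Then $\frac1p\sum_ja_ja_j^*=I$ and $(SW)^*SW=\frac1s\sum_{j\in T}a_ja_j^*$.

\emph{The rows are short.}
Identify $\bbC^d$ with $\bbR^{2d}$.
Then $a_j=W^*\diag(\overline{H_{j1}},\dots,\overline{H_{jp}})\,\xi$ equals $M\xi$ for a fixed real matrix $M$ with $\norm M\le1$.
Let $g$ be an independent standard Gaussian vector in $\bbR^{2d}$.
Averaging $e^{\ip g{M\xi}/\sqrt2}$ in the two possible orders, and using $\cosh x\le e^{x^2/2}$, we get
\[
\E\,e^{\norm{a_j}^2/4}
=\E\,e^{\ip g{M\xi}/\sqrt2}
\le\E\,e^{\norm{M^*g}^2/4}
\le\E\,e^{\norm g^2/4}=2^d.
\]
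So $\norm{a_j}^2\le\mu$ for all $j$, except with probability at most $p\,2^de^{-\mu/4}\le\delta/2$.

\emph{Inner products are preserved.}
Condition on such a $\xi$.
By Lemma~\ref{lem:sampling} and \eqref{eq:size}, we have $\norm{(SW)^*SW-I}\le\eta$ except with probability at most $2d\,\delta/(8k)\le\delta/2$.
Hence, with probability at least $1-\delta$ overall,
\begin{equation}\label{eq:inner}
|\ip{Sx}{Sz}-\ip xz|\le\eta\,\norm x\,\norm z\qquad\text{for all }x,z\in W\bbC^d.
\end{equation}

\emph{Projections are preserved.}
Assume \eqref{eq:inner}, and let $x$ range over the unit vectors of $V\bbC^k$.
Then $\norm{Sx}$ is within $\eta$ of $1$, so $SV$ has rank $k$ and
\[
\norm{U^*v}=\max_x|\ip xv|,
\qquad
\norm{U_S^*Sv}=\max_x\frac{|\ip{Sx}{Sv}|}{\norm{Sx}}.
\]
The numerator on the right is within $\eta$ of $|\ip xv|\le1$.
For each $x$, the two maximized quantities therefore differ by at most $2\eta/(1-\eta)\le\eps$, and so do their maxima.
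\end{proof}

\subsection{Extensions of Theorem~\ref{thm:main}}\label{app:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(a) The proof of \eqref{eq:inner} used only $d\le k+1$, so we may let $W$ span $v$ and the columns of $A$.
Take $z=v$ and $x=Ay$ in \eqref{eq:inner}, and maximize over unit vectors $y\in\bbC^k$.

(b) Apply Theorem~\ref{thm:main} with failure probability $\delta/t$ to $z/\norm z$, for each nonzero column $z$ of $J$.
With probability at least $1-\delta$, every column satisfies
\[
\big|\,\norm{U_S^*Sz}^2-\norm{U^*z}^2\,\big|\le\eps(2+\eps)\norm z^2\le3\eps\norm z^2.
\]
Sum over the columns.
\end{proof}

\section{Very Small Failure Probabilities}\label{app:lower}

This section is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $r$ be the power of two with $\eps\sqrt s\le r<2\eps\sqrt s$.
Then $2\le r<\sqrt s$, so $m=s/r$ is an integer, $\eps m\ge1$ and $\eps^2m\le\eps\sqrt s$.
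Let $v$ equal $r^{-1/2}$ on the $r$ multiples of $p/r$, and zero elsewhere.
Then $Hv$ equals $\sqrt r$ on the $p/r$ multiples of $r$, and zero elsewhere.
Let $N$ count the multiples of $r$ in $T$.

The event $Dv=v$ is independent of $N$ and has probability $2^{-r}\ge e^{-2\eps\sqrt s}$.
On this event $\norm{U_S^*Sv}^2\le\norm{Sv}^2=N/m$, while $\norm{U^*v}=1$.
It therefore suffices to show that
\begin{equation}\label{eq:hyper}
\Pr\big(N<(1-\eps)^2m\big)\ge p^{-1}e^{-42\eps^2m}.
\end{equation}

Put $b=(p-s)/r$, $c=(r-1)m$ and $f=(r-1)b$. All three are at least $m$, and $mf=bc$.
The probabilities $q_j=\Pr(N=m-j)=\binom{m+b}{m-j}\binom{c+f}{c+j}\big/\binom ps$ satisfy, whenever $q_j>0$,
\[
\frac{q_{j+1}}{q_j}
=\frac{(m-j)(f-j)}{(b+j+1)(c+j+1)}
=\frac{(1-j/m)(1-j/f)}{\big(1+(j+1)/b\big)\big(1+(j+1)/c\big)}.
\]
This ratio is above $1$ for $j<0$ and below $1$ for $j\ge0$.
So $q_0$ is the largest of these probabilities, and $q_0\ge1/(s+1)\ge1/p$.

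Let $h=\lfloor(2\eps-\eps^2)m\rfloor+1$, so that $h\le3\eps m$ and $m-h<(1-\eps)^2m$.
For $0\le j<h$ the ratio is at least $(1-\eps)^4(1+3\eps)^{-2}\ge e^{-14\eps}$.
Hence $q_h\ge p^{-1}e^{-14\eps h}\ge p^{-1}e^{-42\eps^2m}$, which proves \eqref{eq:hyper}.
\end{proof}

\end{document}
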